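# A short proof that mixed equilibria are unstable in games of strategic complements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Echenique and Edlin proved that, in a game of strict strategic complementarities, a Nash equilibrium in which at least two players properly mix is unstable under myopic learning with weakly monotone beliefs. I prove their theorem, in their setting of bounded payoffs on complete lattices, from one chain of inequalities. The proof uses no theorem of monotone comparative statics, and it does not need their assumption that payoffs are upper semicontinuous.

*JEL classification:* C72; C73

*Keywords:* Mixed equilibrium; Learning; Supermodular games; Instability

## 1. Introduction

Suppose that several firms sell differentiated goods, and that each finds a price increase strictly more attractive when its rivals charge more. The market may have equilibria in which firms randomize. May an analyst disregard them?

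Echenique and Edlin [5] gave a reason to do so. In a game of strict strategic complementarities, take an equilibrium in which at least two players properly mix. If players are myopic and their beliefs are weakly monotone, then some arbitrarily small error in beliefs is never corrected.

This paper gives a short proof of that theorem. The original proof, the simplest I know of in the literature, has five ingredients:

1. Topkis's theorem that best responses form a non-empty subcomplete sublattice [12];
2. a lemma that strictly ranks certain mixtures by stochastic dominance;
3. a proof of strict single crossing, followed by Milgrom and Shannon's Monotone Selection Theorem [10];
4. the monotonicity of least best responses in beliefs;
5. the weak closedness of intervals in the stochastic order.

I replace the first four by one comparison, between a best response to equilibrium beliefs and the action that a learner currently takes. I replace the fifth by the portmanteau property of the weak topology, which [5] also uses, applied to a single closed set. Because no extremal best response has to exist, upper semicontinuity of payoffs drops out of the hypotheses. The same comparison yields the result of [5] on purified equilibria of finite games, where payoff shocks are small relative to the error in beliefs.

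The perturbation of beliefs, and the idea of trapping play above the equilibrium, are Echenique and Edlin's. Comparing two choices with their meet and join is Topkis's device [11]. It also underlies the Monotone Selection Theorem; see Che, Kim and Kojima [3, Corollary 3] for a recent version. My contribution is to show that one direct use of this device suffices, with no theory of the best-response correspondence.

Other work on the stability of mixed equilibria includes Crawford [4] and Fudenberg and Kreps [6]. Hofbauer and Sandholm [8] and Benaïm and Faure [2] analyze stochastic fictitious play in finite supermodular games, and Hoffmann [9] treats strategic substitutes. None of their results is used here.

An example shows the mechanism. Two firms each choose a low price, 0, or a high price, 1, and firm $i$ earns $s_i(s_j-1/2)$. In the mixed equilibrium each firm tosses a fair coin, and raising one's price gains nothing on average. The gain is largest when the rival's price is high, so any extra weight on that event makes the average gain positive. Both firms then choose 1. Having seen only high prices, neither lowers its beliefs, and the next period repeats the first. The general proof follows the same payoff gain.

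Sections 2 and 3 set out the model. Section 4 states the theorem, Section 5 treats purification, and Section 6 contains the proofs.

## 2. Preliminaries

### 2.1. Lattices

A partially ordered set is a ***complete lattice*** if each subset has a supremum and an infimum. Write $x\vee y$ and $x\wedge y$ for the supremum and infimum of $\{x,y\}$, and $x<y$ for "$x\le y$ and $x\ne y$." As in [5], each lattice carries a topology in which order intervals are closed. Products carry the product order and topology.

A real function $g$ on a lattice is ***supermodular*** if $g(x\vee y)-g(y)\ge g(x)-g(x\wedge y)$ for all $x,y$. A function $g(x,t)$ has ***strictly increasing differences*** if $g(x,\cdot)-g(z,\cdot)$ is strictly increasing whenever $z<x$.

### 2.2. Probability measures and stochastic dominance

Let $\mathscr P(X)$ be the set of Borel probability measures on a complete lattice $X$, and let $\delta_x$ be the point mass at $x$. The ***support*** of $\rho$, written $\operatorname{supp}\rho$, is the intersection of the closed sets of $\rho$-probability one. Call $\rho$ ***properly mixed*** if its support is not a singleton. In that case $\rho(\{x\})<1$ for every $x$, since $\rho(\{x\})=1$ would make the support $\{x\}$.

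A set is ***increasing*** if it contains every point above any of its points. Write $\nu\ge_{\rm st}\rho$ if $\nu(E)\ge\rho(E)$ for every increasing Borel set $E$. Integration over the level sets $\{f>c\}$ then gives $\int f\,d\nu\ge\int f\,d\rho$ for every bounded, measurable, increasing $f$.

Give $\mathscr P(X)$ the weak topology. I use two of its properties:

- $(1-\varepsilon)\rho+\varepsilon\rho'\to\rho$ as $\varepsilon\to0$;
- if $F$ is closed and $c\in\mathbf R$, then $\{\nu:\nu(F)<c\}$ is open.

The second is the portmanteau property [1, Chapter 14]. On a non-metrizable space it is part of the definition: the weak topology is the coarsest that makes $\nu\mapsto\int g\,d\nu$ upper semicontinuous for all bounded upper semicontinuous $g$ [13]. Echenique and Edlin rely on both properties, in their footnote 7 and their Section 2.2.

### 2.3. Games, strategies and beliefs

A game $\Gamma$ has players $i=1,\dots,n$, strategy spaces $S_i$, and measurable payoffs $u_i$ on $S=\times_iS_i$.

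**Definition 1.** $\Gamma$ is a ***game of strict strategic complementarities*** (GSSC) if, for every $i$:

1. $S_i$ is a complete lattice;
2. $u_i$ is bounded, is supermodular in $s_i$, and has strictly increasing differences in $(s_i,s_{-i})$;
3. $u_i$ is upper semicontinuous in $s_i$.

A belief of player $i$ is a measure $\nu\in\mathscr P(S_{-i})$. Let
$$U_i(x,\nu)=\int u_i(x,s_{-i})\,d\nu(s_{-i}),\qquad \beta_i(\nu)=\operatorname*{argmax}_{x\in S_i}U_i(x,\nu).$$
The space of belief profiles is $\Psi=\times_i\mathscr P(S_{-i})$. A mixed profile $\sigma$, identified with its product measure, induces the beliefs $\psi\sigma=(\sigma_{-1},\dots,\sigma_{-n})$.

In a Nash equilibrium $\sigma$, the function $U_i(\cdot,\sigma_{-i})$ never exceeds its own $\sigma_i$-average, so it equals that average almost surely. Thus $\sigma_i$ gives probability one to $\beta_i(\sigma_{-i})$.

## 3. Learning model

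The model is that of [5]. The game is played in periods $1,2,\dots$. After the history $h^t=(s^1,\dots,s^t)$, player $i$ holds a belief $\mu_i(h^t)\in\mathscr P(S_{-i})$. She then chooses $s_i^{t+1}$ as a function of $h^t$ and a private random signal. These rules for choosing and believing form a ***system of behavior and beliefs***. The system *starts at* $\mu^0=\mu(h^0)$, where $h^0$ is the empty history. A *path* is the play produced by some realization of the signals.

**Definition 2.** A system is ***myopic*** if $s_i^{t+1}\in\beta_i(\mu_i(h^t))$ for every player, history and signal.

**Definition 3.** Beliefs are ***weakly monotone*** if $\mu_i(h^T)\ge_{\rm st}\mu_i(h^t)$ whenever $h^T$ extends $h^t$ and
$$s^\tau_{-i}\ge\sup\operatorname{supp}\mu_i(h^t)\qquad\text{for }\tau=t+1,\dots,T.$$

## 4. Instability of mixed equilibria

### 4.1. The idea of the proof

Let $a_i$ be the supremum of player $i$'s best responses in equilibrium, and move a little belief onto the profile $a$. To show that $i$ plays above $a_i$, it is enough to show that she plays above each equilibrium best response $x$. It does not matter whether $a_i$ is itself a best response.

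Suppose that she plays $y\not\ge x$. Moving up from $x\wedge y$ to $x$ is weakly profitable under equilibrium beliefs, so it is strictly profitable under the higher beliefs that she now holds. By supermodularity, so is moving up from $y$ to $x\vee y$. A myopic player would therefore not have chosen $y$.

### 4.2. Main result

**Definition 4.** A mixed profile $\sigma$ is ***unstable*** if every neighborhood $V$ of $\psi\sigma$ contains a point $\mu^0$ with the following property. For each myopic system with weakly monotone beliefs that starts at $\mu^0$, there is a neighborhood $W$ of $\psi\sigma$ such that $\mu(h^t)\notin W$ for all $t\ge1$, along every path.

**Theorem 1.** *Let $\Gamma$ be a GSSC or, more generally, a game satisfying conditions 1 and 2 of Definition 1. Every Nash equilibrium $\sigma$ in which at least two players' strategies are properly mixed is unstable.*

For a GSSC this is Theorem 1 of [5]. The proof is in Section 6.

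**Remark.** Dropping condition 3 admits new cases. Let $S_1=S_2=[0,2]$ and $u_i=s_i(s_j-1/2)-c(s_i)$, where $c=0$ on $[0,1)$, $c(1)=1$, and $c(s)=(s-1)^2$ on $(1,2]$. Every belief has a best response, and uniform play on $[0,1)$ by both players is an equilibrium. Its set of best responses is $[0,1)$, which has no largest element. Theorem 1 still applies.

## 5. Purified mixed equilibria

Let $\Gamma$ be finite. In the ***$\eta$-augmented game***, player $i$ privately observes a shock $\omega_i\in[-1,1]^{S_i}$, independent of the other players' shocks, and earns $u_i(s)+\eta\,\omega_i(s_i)$. A ***purification*** of $\sigma$, in the sense of Harsanyi [7], is a family of pure equilibria of these games whose action distributions $\sigma^\eta$ converge to $\sigma$ as $\eta\to0$. Myopia now requires player $i$ to maximize $U_i(\cdot,\mu_i(h^t))+\eta\,\omega_i(\cdot)$ for her current shock.

**Definition 5.** $\sigma^\eta$ is ***unstable to an $\varepsilon$-perturbation*** if, for some profile $\sigma'$, every myopic system with weakly monotone beliefs that starts at $(1-\varepsilon)\psi\sigma^\eta+\varepsilon\psi\sigma'$ keeps beliefs outside some neighborhood of $\psi\sigma^\eta$.

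The next result is Theorem 2 of [5]. It is not needed for Theorem 1.

**Theorem 2.** *Let $\Gamma$ be a finite GSSC, and let $(\sigma^\eta)$ be a purification of an equilibrium $\sigma$ in which at least two players' strategies are properly mixed. Fix $\varepsilon\in(0,1]$. For all sufficiently small $\eta$, $\sigma^\eta$ is unstable to an $\varepsilon$-perturbation.*

## 6. Proofs

**Proof of Theorem 1.** Put $B_i=\beta_i(\sigma_{-i})$ and $a_i=\sup B_i$. Each $\sigma_j$ gives probability one to $B_j$, and each player $i$ has an opponent who properly mixes. So, under $\sigma_{-i}$,
$$s_{-i}\le a_{-i}\ \text{ almost surely, and }\ s_{-i}<a_{-i}\ \text{ with positive probability.}\tag{1}$$

Given $V$, choose $\varepsilon\in(0,1)$ so small that $\mu^0=(1-\varepsilon)\psi\sigma+\varepsilon\psi\delta_a$ lies in $V$. Take any path of a myopic system with weakly monotone beliefs that starts at $\mu^0$. By (1), the closed set $\{s_{-i}\le a_{-i}\}$ contains the support of $\mu_i^0$. Weak monotonicity at the empty history therefore gives, for all $i$ and $t\ge0$,
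$$s^1,\dots,s^t\ge a\quad\Longrightarrow\quad\mu_i(h^t)\ge_{\rm st}\mu_i^0.\tag{2}$$

I claim that $s^t\ge a$ in every period. If not, let $t+1$ be the first period in which some player $i$ chooses $y\not\ge a_i$, and put $\nu=\mu_i(h^t)$. Since $y$ is not an upper bound of $B_i$, some $x\in B_i$ has $x\wedge y<x$. Then $f=u_i(x,\cdot)-u_i(x\wedge y,\cdot)$ is strictly increasing, and
$$
\begin{aligned}
0&\ge U_i(x\vee y,\nu)-U_i(y,\nu)&&\text{since }y\in\beta_i(\nu)\\
&\ge\int f\,d\nu&&\text{by supermodularity}\\
&\ge(1-\varepsilon)\int f\,d\sigma_{-i}+\varepsilon f(a_{-i})&&\text{by (2)}\\
&>\int f\,d\sigma_{-i}&&\text{by (1)}\\
&\ge0&&\text{since }x\in B_i.
\end{aligned}\tag{3}
$$
This contradiction proves the claim.

Finally, the set $F=\{s_{-1}:s_{-1}\ge a_{-1}\}$ is closed and increasing, and $p=\sigma_{-1}(F)<1$ by (1). The claim and (2) give $\mu_1(h^t)(F)\ge(1-\varepsilon)p+\varepsilon>p$ for all $t$. Hence beliefs never enter
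$$W=\{\nu\in\Psi:\nu_1(F)<(1-\varepsilon)p+\varepsilon\},$$
which is an open neighborhood of $\psi\sigma$. ∎

**Remark.** On a non-metrizable lattice, one might prefer to generate the topology on beliefs by continuous functions alone. The last paragraph of the proof then works with any bounded, continuous, increasing $g$ that is not constant on $\operatorname{supp}\sigma_{-1}$, in place of the indicator of $F$. Indeed, the open set $\{g<g(a_{-1})\}$ meets the support and so has positive probability, which gives $\int g\,d\mu_1^0>\int g\,d\sigma_{-1}$.

Continuous functions alone cannot serve on every complete lattice. On an infinite antichain with a top and a bottom adjoined, every real function that is continuous in the order-interval topology is constant, so such functions distinguish no two beliefs.

**Proof of Theorem 2.** Keep $B_i$ and $a$ as above. A shock changes a payoff difference by at most $2\eta$. Because $S$ is finite and $\sigma^\eta\to\sigma$, two statements hold for all small $\eta$.

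(a) Statement (1) holds with $\sigma^\eta$ in place of $\sigma$. For the first half, each strategy outside $B_j$ is more than $2\eta$ short of optimal against $\sigma^\eta_{-j}$, so $\sigma_j^\eta(B_j)=1$. The second half follows from convergence.

(b) For every $i$, every $x\in B_i$ and every $z<x$, the function $f=u_i(x,\cdot)-u_i(z,\cdot)$ satisfies
$$(1-\varepsilon)\int f\,d\sigma^\eta_{-i}+\varepsilon f(a_{-i})>2\eta.$$
This is because the left side has a positive limit, as in the last two steps of (3).

Start beliefs at $(1-\varepsilon)\psi\sigma^\eta+\varepsilon\psi\delta_a$. By (a), implication (2) holds. If play ever failed to lie above $a$, then at the first failure the first three inequalities of (3) would hold with $2\eta$ in place of $0$ and $\sigma^\eta$ in place of $\sigma$. That contradicts (b). The last paragraph of the proof of Theorem 1 now applies with $p=\sigma^\eta_{-1}(F)$, which is less than one by (a). ∎
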